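\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ID}{\mathbf{1}}
\newcommand{\Mn}{\mathcal{M}(n)}
\newcommand{\eps}{\varepsilon}

\title{Data Collection versus Data Estimation in Stable Networks:\\
Near-Optimal Planning Independent of the Number of Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker monitors the empirical distribution of $n$ interacting Markov chains with $d$ states each. At every time instant, it either pays for an unreliable observation or relies on an estimate. Arabneydi and Aghdam obtained an $\eps$-optimal strategy from a Bellman equation with on the order of $n^{d-1}\log(1/\eps)$ unknowns. In this paper, the dependence on $n$ is removed for networks with independent, non-degenerate noises whose mean-field trajectory from the initial data is locally contracting. The cost may be any bounded function, and an evaluation of the cost or of the estimator counts as one operation. For fixed node dynamics and discount factor $\gamma$, a Bellman equation with $O(\log^d(1/\eps))$ unknowns is shown to suffice for every $n$. A randomized strategy is then developed that uses at most $K^{\kappa}(1-\gamma)^{-14}\eps^{-2-\eta}$ operations in expectation, once $n$ exceeds a polynomial in $K$ and $\log(1/((1-\gamma)\eps))$. Here $\eta>0$ is arbitrarily small, $K\ge d$ bounds the constants of the model, and $\kappa$ depends only on $\eta$ and the contraction rate. Thus, neither $d$ nor the horizon appears in an exponent. A lower bound shows that the best worst-case dependence on $n$ and $\eps$ is $\min\{n^{d-1},\eps^{-2}\}$, and the two strategies together attain it up to a factor $O(\eps^{-\eta})$.
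\end{abstract}

\section{Introduction}

The state of a large network is often expensive to measure, and an old measurement loses its value as the nodes evolve. Arabneydi and Aghdam~\cite{AA} formulated the resulting trade-off as a partially observable Markov decision process, in which the data are the empirical distribution of $n$ nodes with $d$ states each. Their main result~\cite[Theorem~4 and Corollary~1]{AA} obtains an $\eps$-optimal strategy from a Bellman equation indexed by the last credible data and their age. The age is truncated at an index $k$ that is logarithmic in $1/\eps$, so the equation has $(k+1)\binom{n+d-1}{d-1}$ unknowns. This is a polynomial in $n$ whose degree grows with $d$. Later studies of costly or intermittent observations~\cite{RT,CL,KN,ZAS} treat controlled dynamics, other objectives and sharper truncation bounds. They also enumerate the values of the last observation, and hence inherit this factor when applied to a network.

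Two families of methods avoid the enumeration. Mean-field methods~\cite{GGL,AA2} replace the data by their infinite-population limit. They need continuous costs, and the error for Lipschitz costs is $O(1/\sqrt n)$; see also~\cite[Theorem~6]{AA}. More computation does not reduce this error, although the fluctuations of order $1/\sqrt n$ are precisely what an observation reveals. They decide, for instance, who leads a close election.

Simulation methods reach any accuracy, but their cost depends strongly on the horizon or the dimension. Sparse sampling~\cite{KMN} is exponential in the horizon. The multilevel method of~\cite{BJKK} is polynomial in $1/\eps$, with a degree that is unbounded as the discount factor tends to one; see also~\cite{OneState}. Nested multilevel estimators~\cite{SW,SWB} cost $O(\eps^{-2-\eta})$ at a fixed depth, with a constant that is at least exponential in the depth. Random grids~\cite{Rust} escape the curse of dimensionality only when almost all coordinates are nearly memoryless~\cite{Bray}. The weighted mesh of~\cite{BKS} has a bound of order $k^{d+7}\eps^{-4}\log^{d+2}(1/\eps)$ for optimal stopping in dimension $d$. Recently,~\cite{Noise} obtained the accuracy exponent $2$ for Lipschitz rewards and non-expanding dynamics that are uniformly continuous in total variation.

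In this paper, we seek a strategy that allows discontinuous costs and arbitrary accuracy, and whose complexity is independent of $n$ and jointly polynomial in $d$ and the horizon. To our knowledge, no earlier result gives this combination. We obtain it for stable networks, which form a subclass of the networks in~\cite{AA}. The main idea is that one simulated tree of small depth can be stored and then reused from other starting points, because coupled copies of a stable network approach each other quickly.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:data} gives the assumptions and two properties of the data. A deterministic and a randomized strategy are constructed in Sections~\ref{sec:fourier} and~\ref{sec:random}. Section~\ref{sec:lower} contains the lower bound. Extensions, an example and conclusions follow in Sections~\ref{sec:gen}--\ref{sec:conc}. The longer proofs are in the appendices.

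\subsection{Notation}
The local state space is $\mathcal S=\{1,\dots,d\}$, where $d\ge2$. The set of probability vectors on $\mathcal S$ is $\mathcal P(\mathcal S)$, and $\Mn$ consists of those whose entries are multiples of $1/n$. We write $\|\cdot\|$ for the infinity norm, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $\ell_1$ and Euclidean norms, and $\ID(\cdot)$ for the indicator function. To \emph{clip} a vector is to project each entry onto $[0,1]$.

\subsection{Main contributions}
Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. Items 1--3 concern networks with independent, non-degenerate noises and a locally contracting mean-field trajectory (Assumptions~\ref{as:iid} and~\ref{as:stable}). The contraction rate is $\rho$, and $K\ge d$ bounds the other constants.
\begin{enumerate}
\item For fixed $K$, the number of nodes in the size of the Bellman equation of~\cite{AA} is replaced by $\min\{n,\log(H/\eps)\}$ (Theorem~\ref{thm:fourier}). The dependence on the accuracy stays polylogarithmic.
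\item If $n$ exceeds a polynomial in $K$ and $\log(H/\eps)$, a randomized $\eps$-optimal strategy needs at most $K^{\kappa(\rho,\eta)}H^{14}\eps^{-2-\eta}$ operations in expectation (Theorem~\ref{thm:main}). This is our main result.
\item For a fixed choice of node dynamics, every algorithm needs $\Omega(\min\{n^{d-1},\eps^{-2}\})$ evaluations of the cost in the worst case (Theorem~\ref{thm:lower}). Corollary~\ref{cor:all} nearly matches this bound.
\item Under a Dobrushin condition, the complexity is polynomial in $n$, $d$, $H$ and $1/\eps$ even for heterogeneous nodes on an arbitrary graph (Proposition~\ref{prop:graph}).
\end{enumerate}

Several tools are borrowed. The sparsity of the Fourier transform of sums of independent categorical variables is used in~\cite{DKS}. Multilevel sampling is due to~\cite{Heinrich,Giles}, its recursive use appears in~\cite{BJKK,SW,SWB}, and the random choice of a level follows~\cite{RG}. Stored trees serve to compare policies in~\cite{KMN2}, likelihood-ratio weights underlie~\cite{Rust,BKS}, and resampling from a pool is the population dynamics method analyzed in~\cite{OC}. Contracting two trajectories and merging them in one final step is the idea of one-shot coupling~\cite{RR}. The new steps are the reuse of a multilevel tree from other starting points (Theorem~\ref{thm:link}), and the proof that a depth independent of $n$ and logarithmic in $K$ is enough for this purpose (Lemma~\ref{lem:defect}).

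\section{Problem Formulation}\label{sec:problem}

We use the Markov-chain model of~\cite{AA}. Node $i$ has state $s^i_t\in\mathcal S$, the data $m_t\in\Mn$ are the empirical distribution of the $n$ states, and
\[
s^i_{t+1}=f(s^i_t,m_t,w^i_t).
\]
The noise vectors are exchangeable across nodes and i.i.d.\ over time. Hence, $m_t$ is a Markov chain, and $P(m,m')$ denotes its probability of moving from $m$ to $m'$. The initial data $m_1$ are known.

At time $t$, the decision maker chooses $a_t\in\{0,1\}$. If $a_t=1$, it receives the credible data $m_{t+1}$ with probability $q\in[0,1]$, independently of everything else. In all other cases, it receives a blank. When the last credible data are $x$ and their age is $y\ge0$, the estimate is $\hat m_t=h(x,y)$ for a given function $h$. This includes every function of the posterior $P^y(x,\cdot)$, which is the class of estimators in~\cite{AA}. For a per-step cost $c$ with values in $[0,1]$, the performance of a strategy $g$ is
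\[
J(g)=(1-\gamma)\,\E^g\Big[\sum_{t\ge1}\gamma^{t-1}c(m_t,\hat m_t,a_t)\Big],\qquad \gamma\in(0,1).
\]
If $g$ is randomized, the expectation includes its internal randomness. An error $\eps$ in this normalization corresponds to an error $Hc_{\max}\eps$ in that of~\cite{AA}, where $c_{\max}$ bounds the cost.

\subsection{Problem statement}
\begin{problem}\label{prob}
Given the model, $m_1$ and $\eps\in(0,1/2]$, find a strategy $g$ with $J(g)\le J^*+\eps$, where $J^*=\inf_{g'}J(g')$.
\end{problem}

An \emph{operation} is a real arithmetic operation, a comparison, or an evaluation of an elementary function, of $c$, of $h$, or of a node's transition probability. For randomized strategies, drawing a uniform, binomial or hypergeometric variable and evaluating a log-factorial are also operations. All counts include the work done while the strategy runs. Independence of $n$ refers to these counts; the node counts themselves have $O(\log n)$ bits.

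\subsection{A renewal form of the Bellman equation}
Let $k=\lceil H\ln(4/\eps)\rceil$, so that $\gamma^k\le\eps/4$. Our strategies stop collecting after time $k$. Blanks carry no information about the data. Therefore, after a credible observation at time $t\le k$, the decision maker simply selects a \emph{schedule} $a=(a_t,\dots,a_k)$ and follows it until the next credible observation. For arrays $C$ and $U$, with $U[k+1]=0$, define
\[
\Psi_t(a;C,U)=\sum_{u=t}^k\Big(\prod_{j=t}^{u-1}(1-qa_j)\Big)\big(C[u,a_u]+qa_uU[u+1]\big),
\qquad \Phi_t(C,U)=\min_a\Psi_t(a;C,U).
\]
A backward recursion in $u$ finds a minimizing schedule in $O(k)$ operations. The coefficients of the entries of $U$ are non-negative and sum to at most one. Thus,
\begin{equation}\label{eq:lip}
|\Psi_t(a;C,U)-\Psi_t(a;C',U')|\le\|C-C'\|_1+\max_{u>t}|U[u]-U'[u]|,
\end{equation}
and the same bound holds for $\Phi_t$. For $t\le u\le k$, define recursively
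\begin{equation}\label{eq:bellman}
\begin{aligned}
C_t(x)[u,a]&=(1-\gamma)\gamma^{u-1}\,\E[c(m_u,h(x,u-t),a)\mid m_t=x],\\
U_t(x)[u]&=\E[V_u(m_u)\mid m_t=x],\qquad V_t(x)=\Phi_t(C_t(x),U_t(x)).
\end{aligned}
\end{equation}
The recursion is well defined because $\Phi_t$ does not use $U[t]$. By dynamic programming, $V_t(x)\in[0,1]$ is the least possible contribution of times $t,\dots,k$ to $J$ after observing $m_t=x$. In particular, $V_1(m_1)\le J^*$.

\begin{lemma}\label{lem:perf}
Suppose that $g$ selects the schedule $a(t,x)$ on observing $m_t=x$, and let $r_t(x)=\Psi_t(a(t,x);C_t(x),U_t(x))-V_t(x)\in[0,1]$. Then
\[
J(g)\le J^*+\eps/4+\sum_{t=1}^k\E\, r_t(m_t).
\]
If $a(t,x)$ minimizes $\Psi_t(\cdot\,;\tilde C,\tilde U)$, then $r_t(x)\le2\|\tilde C-C_t(x)\|_1+2\max_{u>t}|\tilde U[u]-U_t(x)[u]|$.
\end{lemma}
\begin{proof}
Let $\ell_t(x)$ be the cost-to-go of $g$ up to time $k$, minus $V_t(x)$. Then $\ell_t(x)=r_t(x)+\sum_{u>t}\lambda_u\E[\ell_u(m_u)\mid m_t=x]$, where $\lambda_u$ is the probability that the next credible observation occurs at time $u$. Since $\sum_u\lambda_u\le1$, backward induction gives $\ell_t(x)\le\sum_{u\ge t}\E[r_u(m_u)\mid m_t=x]$. The times after $k$ contribute at most $\gamma^k$. The last claim follows from~\eqref{eq:lip}.
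\end{proof}

\section{Dynamics of Data in Stable Networks}\label{sec:data}

\begin{assumption}\label{as:iid}
The noises are i.i.d.\ across nodes. Thus, given the current states, a node in state $s$ moves to $s'$ with some probability $T(s,s';m_t)$, independently of the other nodes. The kernel $T(\cdot,\cdot\,;p)$ is defined for all $p\in\mathcal P(\mathcal S)$.
\end{assumption}

The mean-field map is $\bar T(p)=\sum_sp(s)T(s,\cdot\,;p)$, and its trajectory is given by $\mu_1=m_1$ and $\mu_{t+1}=\bar T(\mu_t)$. A set of moves $\mathcal E\subseteq\mathcal S\times\mathcal S$ is called \emph{connected} if it is the edge set of a connected bipartite graph on $d$ origins and $d$ destinations.

\begin{assumption}\label{as:stable}
There are known constants $\rho\in(0,1)$ and $K\ge\max\{d,1/(1-\rho)\}$, a connected set $\mathcal E$, and norms $|\cdot|_t$ on the zero-sum vectors with $\|v\|\le|v|_t\le K\|v\|$, with the following properties. For all $t\ge2$ and all $p,p'$ in $\mathcal N_t=\{p\in\mathcal P(\mathcal S):\|p-\mu_t\|\le1/K\}$:
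\begin{enumerate}
\item[(i)] $p(s)\ge1/K$ for all $s$, and $T(s,s';p)$ is at least $1/K$ on $\mathcal E$ and zero outside $\mathcal E$;
\item[(ii)] $|T(s,s';p)-T(s,s';p')|\le K\|p-p'\|$ for all $s,s'$;
\item[(iii)] $|\bar T(p)-\bar T(p')|_{t+1}\le\rho\,|p-p'|_t$.
\end{enumerate}
\end{assumption}

The norms are used only in the analysis.

\begin{remark}\normalfont
The polling example of~\cite[Example~3]{AA} satisfies Assumption~\ref{as:stable} for every $m_1$, with $\rho=0.93$ and $K=100$. The moves of any irreducible chain with a positive diagonal are connected.

Conditions (ii) and (iii) are local, so they allow several equilibria as well as limit cycles. To see this, let $T$ be continuously differentiable, and let $m_1$ range over a compact subset of the basin of a linearly stable fixed point or periodic orbit of $\bar T$. The Jacobians $\mathsf J_t$ along the trajectory then satisfy $\|\mathsf J_{t+j-1}\cdots\mathsf J_t\|=O(\rho_0^j)$ uniformly, for some $\rho_0\in(0,1)$. The norms $|v|_t=\sup_{j\ge0}\rho_0^{-j}\|\mathsf J_{t+j-1}\cdots\mathsf J_tv\|$ satisfy $|\mathsf J_tv|_{t+1}\le\rho_0|v|_t$. By uniform continuity of the Jacobian, (iii) holds for any $\rho\in(\rho_0,1)$ once $K$ is large.
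\end{remark}

From now on, let
\begin{equation}\label{eq:Lambda}
\Lambda=\ln(64K^2k^3/\eps)=O(\log(KH/\eps)),\qquad \sigma=\sqrt{\Lambda/n}.
\end{equation}
Define $E_1=\{m_1\}$ and $E_t=\{m\in\Mn:|m-\mu_t|_t\le K^2\sigma\}$ for $t\ge2$. The next two lemmas show that the data stay in these sets, and that one transition smooths their distribution on nearly the same scale.

\begin{lemma}\label{lem:tube}
Let Assumptions~\ref{as:iid} and~\ref{as:stable} hold, and let $n\ge K^6\Lambda$. Then $E_t\subseteq\mathcal N_t$ for $t\ge2$, and $P(x,E_{t+1})\ge1-2de^{-2\Lambda}$ for all $t\ge1$ and $x\in E_t$.
\end{lemma}
\begin{proof}
The inclusion holds because $K^2\sigma\le1/K$. Given $m_t=x$, Hoeffding's inequality yields $\|m_{t+1}-\bar T(x)\|\le\sigma$ with probability at least $1-2de^{-2\Lambda}$. On this event, $|m_{t+1}-\mu_{t+1}|_{t+1}\le K\sigma+\rho K^2\sigma\le K^2\sigma$.
\end{proof}

The characteristic function of the next vector of counts is
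\begin{equation}\label{eq:chi}
\chi_x(\alpha)=\E\big[e^{2\pi\mathrm i\,n\alpha^\intercal m_{t+1}}\mid m_t=x\big]
=\prod_{s}\Big(\sum_{s'}T(s,s';x)e^{2\pi\mathrm i\,\alpha(s')}\Big)^{nx(s)}.
\end{equation}

\begin{lemma}\label{lem:decay}
Let Assumptions~\ref{as:iid} and~\ref{as:stable} hold, and let $x\in\mathcal N_t\cap\Mn$ with $t\ge2$. If $\|\alpha\|\le1/2$ and $\alpha(d)=0$, then $|\chi_x(\alpha)|\le\exp(-8n\|\alpha\|^2/K^5)$.
\end{lemma}
\begin{proof}
Take a path in $\mathcal E$ from destination $d$ to a destination at which $|\alpha|$ is largest. It contains two destinations with a common origin $s$ whose values of $\alpha$ are at least $\|\alpha\|/d$ apart modulo one. For a probability vector $p$,
\[
\Big|\sum_jp_je^{2\pi\mathrm i\,\alpha(j)}\Big|^2=1-\sum_{j,l}p_jp_l\big(1-\cos2\pi(\alpha(j)-\alpha(l))\big).
\]
Moreover, $1-\cos2\pi v\ge8v^2$ for $|v|\le1/2$. Hence, the inner sum in~\eqref{eq:chi} for origin $s$ has modulus at most $\exp(-8\|\alpha\|^2/(Kd)^2)$. Its exponent is at least $n/K$, and the other factors have modulus at most one.
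\end{proof}

\section{A Planning Space Independent of the Number of Nodes}\label{sec:fourier}

The value function need not be smooth, since $c$ and $h$ are arbitrary. However, it enters~\eqref{eq:bellman} only after a transition, and by Lemma~\ref{lem:decay} a transition suppresses all but its low frequencies. We take these as the unknowns.

Suppose that $n\ge K^6\Lambda$. Let $B_1=\{m_1\}$ and $B_t=\{m\in\Mn:\|m-\mu_t\|\le K^2\sigma\}$ for $t\ge2$. Put $Q=2\lceil K^2n\sigma\rceil+1$. For an integer $F\le(Q-1)/2$, let $\xi$ range over the vectors in $\mathbb Z^d$ with $\xi(d)=0$ and $\|\xi\|\le F$. For $t\ge2$, define the matrices
\[
\mathsf X_t(x,\xi)=\chi_x(\xi/Q),\qquad
\mathsf F_{t+1}(\xi,m)=Q^{1-d}e^{-2\pi\mathrm i\,n\xi^\intercal m/Q},\qquad x\in B_t,\ m\in B_{t+1}.
\]
For the first transition, let $\mathsf X_1=1$, and let $\mathsf F_2$ be the single row with entries $\mathbb P(nm_2\equiv nm \bmod Q)$, $m\in B_2$. For $t<u$, put
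\[
\mathsf A_{t,u}=\mathsf X_t(\mathsf F_{t+1}\mathsf X_{t+1})\cdots(\mathsf F_{u-1}\mathsf X_{u-1}).
\]
Define $\tilde C_t(x)$ as in~\eqref{eq:bellman}, with the real matrix $\mathsf A_{t,u}\mathsf F_u$ in place of $P^{u-t}$ for $u>t$. The proposed Bellman equation for the vectors $\theta_k,\dots,\theta_2$ is
\begin{equation}\label{eq:reduced}
\theta_t=\mathsf F_t\tilde V_t,\qquad
\tilde V_t(x)=\operatorname{clip}\Phi_t(\tilde C_t(x),\tilde U_t(x)),\qquad
\tilde U_t(x)[u]=(\mathsf A_{t,u}\theta_u)(x),\quad u>t.
\end{equation}
On observing $m_t=x\in B_t$, the strategy follows a minimizer of $\Psi_t(\cdot\,;\tilde C_t(x),\tilde U_t(x))$. If $x\notin B_t$, it stops collecting. When $n<K^6\Lambda$, we solve~\eqref{eq:bellman} directly instead.

\begin{theorem}\label{thm:fourier}
Let Assumptions~\ref{as:iid} and~\ref{as:stable} hold. For a suitable $F=O(\Lambda)$, the above deterministic strategy solves Problem~\ref{prob}. Its Bellman equation has
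\[
O\big(k\min\{n,\Lambda\}^{d-1}\big)
\]
unknowns, and is set up and solved in $O(k^2n^{d-1}\Lambda^{2d-2})$ operations. The implied constants depend only on $K$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fourier}.
\end{proof}

For comparison, the equation in~\cite[Theorem~4]{AA} has on the order of $kn^{d-1}$ unknowns and $kn^{2d-2}$ transition coefficients.

\section{Networks with Many Nodes and Many States: A Randomized Strategy}\label{sec:random}

The running time in Theorem~\ref{thm:fourier} still depends on $n$, and both bounds are exponential in $d$. This section removes both dependences. Subsections~\ref{sec:tree} and~\ref{sec:pool} apply to any finite Markov chain $m_t$.

\subsection{Links and tree estimators}\label{sec:tree}

\begin{definition}[\textbf{Link}]\label{def:link}\normalfont
A \emph{link} consists of three samplers, each of which uses fresh randomness at every call.
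\begin{enumerate}
\item[(a)] Given $z$, the first draws a \emph{record} $\omega$. The record determines $z$ and a successor $z'$ with law $P(z,\cdot)$.
\item[(b)] Given $(x,\omega)$, the second draws $x'$. If $\omega$ is drawn from any fixed $z$, then $x'$ has law $P(x,\cdot)$.
\item[(c)] Given $(x,\omega)$, the third draws a \emph{weight} $W\in[0,2]$. If $\omega$ is drawn from any fixed $z$, then $\E[W\ID(z'=m)]\le P(x,m)$ for all $m$.
\end{enumerate}
Samplers (a) and (b) define a Markov chain of pairs $\pi_u=(x_u,z_u)$. Start it at time $t$ from two independent copies of $m_t$, make $D-1$ transitions, and then apply (a) and (c). The \emph{defect} $\Delta_D$ is the maximum of $1-\E W$ over $1\le t\le k-D$, with $\Delta_k=0$.
\end{definition}

A small defect means that the weighted endpoint of the $z$-path can stand in for the endpoint of the $x$-path.

Fix a link, $D\in\{1,\dots,k\}$ and $t\le k$, and let $\tau=\min\{t+D,k+1\}$. A \emph{leaf sampler} maps $z$ to a bounded random vector $Z(z)$ indexed by $\tau,\dots,k$, which serves as an estimate of $U_\tau(z)$. Its mean is denoted by $\bar Z(z)$. From a pair $\pi=(x,z)$ at time $u\in\{t,\dots,\tau-1\}$, run the pair chain to time $\tau-1$, apply (a) and (c), and put
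\[
\Xi=WZ(z'),\qquad b_u(\pi)^2=1+\E[\|\Xi\|^2\mid\pi_u=\pi].
\]
If $\tau=k+1$, then $\Xi$ is empty and $b_u=1$. Define the vector $U^\circ_u(\pi)$ by
\begin{equation}\label{eq:ideal}
U^\circ_u(\pi)[v]=
\begin{cases}
\E[\,\Xi[v]\mid\pi_u=\pi], & \tau\le v\le k,\\
\E[\,U^\circ_v(\pi_v)[v]\mid\pi_u=\pi], & u<v<\tau,\\
\Phi_u(C_u(x),U^\circ_u(\pi)), & v=u.
\end{cases}
\end{equation}

The \emph{tree estimator} $\hat U_{u,l}(\pi)$ of this vector is zero at level $l=0$. For $l\ge1$, it is computed as follows.
\begin{enumerate}
\item Estimate $C_u(x)$ by an average $\hat C$ over $16k4^l$ independent paths of the data from $x$. Estimate the entries $v\ge\tau$ by averaging $16k4^l$ independent copies of $\Xi$.
\item For each $v=u+y<\tau$ with $y\ge1$, put $\lambda=l+y+2$. For $i=1,\dots,\lambda$, average $N_i=18(\lambda-i+1)^24^{\lambda-i}$ independent copies of
\[
\hat U_{v,i}(\pi_v)[v]-\hat U_{v,i-1}(\pi_v)[v],
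\]
drawing a new $\pi_v$ from $\pi_u=\pi$ for each copy. Entry $v$ is the sum of these $\lambda$ averages.
\item Obtain entry $u$ by applying $\Phi_u$ to $\hat C$ and the other entries.
\end{enumerate}
A \emph{step} is an operation or a call to one of the samplers.

\begin{lemma}\label{lem:tree}
For every $l\ge0$,
\begin{equation}\label{eq:rmse}
\E\|\hat U_{u,l}(\pi)-U^\circ_u(\pi)\|^2\le4^{-l}b_u(\pi)^2.
\end{equation}
For every $\beta\in(0,1]$, there is a constant $A$, depending only on $\beta$, such that $\hat U_{u,l}$ takes at most $k^2A^{\tau-u}2^{(2+\beta)l}$ steps. If $\tau\le k$ and $x_t,z_t$ are independent copies of $m_t$, then
\begin{equation}\label{eq:compare}
\E\|U^\circ_t(\pi_t)-U_t(x_t)\|\le\E\|\bar Z(m_\tau)-U_\tau(m_\tau)\|+\Delta_D.
\end{equation}
If $\tau=k+1$, then $U^\circ_t(\pi_t)=U_t(x_t)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tree}.
\end{proof}

\subsection{Reusing the trees}\label{sec:pool}

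The cost in Lemma~\ref{lem:tree} is exponential in the depth, so we cannot afford to grow a new tree below every leaf. However, the shape of the tree is deterministic, and its records and leaf vectors do not depend on $x$. They can therefore be drawn once, before $x$ is known. Let
\[
L=\lceil\log_2(40k^2/\eps)\rceil,\qquad R=306kL,\qquad M=\lceil4\cdot10^4k^5L\eps^{-2}\rceil.
\]
A \emph{template} for time $t$ has level $l\in\{1,\dots,L\}$ with probability $4^{-l}$, and is empty with the remaining probability. A template of level $l$ stores an independent copy $z_t$ of $m_t$, together with all the records and leaf vectors needed by $\hat U_{t,l}$ and $\hat U_{t,l-1}$ from $z_t$. A \emph{replay} of the template at $x$ draws the remaining variables afresh and returns
\begin{equation}\label{eq:replay}
Y=4^l\big(\operatorname{clip}\hat U_{t,l}(x,z_t)-\operatorname{clip}\hat U_{t,l-1}(x,z_t)\big).
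\end{equation}
An empty template returns $Y=0$. A replay reads the stored leaf vectors and never calls the leaf sampler. For this reason, the costs of the successive stages in Algorithm~\ref{alg} add rather than multiply.

\begin{algorithm}[ht]
\caption{Planning with Stored Templates}\label{alg}
\begin{algorithmic}[1]
\State For $t=k,\dots,1$, draw a pool of $M$ independent templates for time $t$, using the leaf sampler $Z_{t+D}$ if $t+D\le k$. Define the sampler $Z_t(x)$ as the average of $R$ independent replays at $x$, each of a template chosen uniformly from this pool.
\State On observing $m_t=x$ with $t\le k$, let $\tilde U$ be the average of $M$ such replays at $x$. Let $\tilde C$ be the estimate of $C_t(x)$ from $M$ independent paths.
\State Follow a minimizer of $\Psi_t(\cdot\,;\tilde C,\tilde U)$ until the next credible observation, and return to line 2. Stop collecting after time $k$.
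\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:link}
Let $m_t$ be any finite Markov chain with a link, and let $D\le k$ satisfy $\Delta_D\le\eps/(8k^2)$. Then Algorithm~\ref{alg} solves Problem~\ref{prob}. For every $\eta\in(0,1]$, its expected total number of steps is at most $A_\eta^Dk^{13}\eps^{-2-\eta}$, where $A_\eta$ depends only on $\eta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:link}.
\end{proof}

\subsection{An $\eps$-optimal strategy for stable networks}\label{sec:netlink}

It remains to find a link whose defect is small at a small depth. Waiting for the two copies to coincide would require a depth of order $\log n$ in general. We only wait until their distance is small compared with the noise of one transition, and let the weight account for the remaining difference.

\emph{(a)} The record is the table $N$ whose entry $N_{ss'}$ counts the nodes that move from $s$ to $s'$. Its law is
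\[
\Pi_z(N)=\prod_s(nz(s))!\prod_{s,s'}\frac{T(s,s';z)^{N_{ss'}}}{N_{ss'}!}
\]
on non-negative integer tables with row sums $nz$, and zero on all other tables. The column sums are $nz'$.

\emph{(b)} Match the nodes of $x$ with those of $z$ by a fixed rule that maximizes the number of pairs in equal states. Assign the destinations in row $s$ of $N$ uniformly at random to the $z$-nodes in state $s$. Each $x$-node then draws its destination, conditionally on that of its partner, from a maximal coupling of their transition laws. Only counts are needed, so $d^{O(1)}$ hypergeometric and binomial variables suffice.

\emph{(c)} Fix a spanning tree of $\mathcal E$. There is a unique table $G$ supported on this tree with row sums $n(x-z)$ and zero column sums. Up to sign, its entry on an edge is the sum of $n(x(s)-z(s))$ over the origins on one side of that edge. Hence, $G$ is integral and $|G_{ss'}|\le nd\|x-z\|$. Put
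\[
W=\min\{2,\ \Pi_x(N+G)/\Pi_z(N)\}.
\]
The map $N\mapsto N+G$ is injective and preserves column sums. Summing $\Pi_z(N)W\le\Pi_x(N+G)$ over the tables with column sums $nm$ verifies Definition~\ref{def:link}(c).

\begin{lemma}\label{lem:defect}
There is an absolute constant $\nu\ge6$ with the following property. Let Assumptions~\ref{as:iid} and~\ref{as:stable} hold, and let $n\ge K^\nu\Lambda^5$. Then the above link satisfies $\Delta_D\le\eps/(8k^2)$ for
\[
D=\min\Big\{k,\ 1+\Big\lceil\frac{\ln(K^\nu\Lambda)}{\ln(1/\rho)}\Big\rceil\Big\}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:defect}.
\end{proof}

\begin{theorem}[Main result]\label{thm:main}
Let Assumptions~\ref{as:iid} and~\ref{as:stable} hold, and let $n\ge K^\nu\Lambda^5$. For every cost $c$ with values in $[0,1]$, every estimator $h$ and every $q\in[0,1]$, Algorithm~\ref{alg} with the link and depth of Lemma~\ref{lem:defect} solves Problem~\ref{prob}. For every $\eta\in(0,1]$, its expected total number of operations is at most
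\[
K^{\kappa}H^{14}\eps^{-2-\eta},
\]
where $\kappa$ depends only on $\rho$ and $\eta$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:link} with $\eta/2$. Each step takes $d^{O(1)}\le K^{O(1)}$ operations, and $k=O(H\Lambda)$. By Lemma~\ref{lem:defect}, $A_{\eta/2}^D$ is at most a power of $K\Lambda$ whose exponent depends only on $\rho$ and $\eta$. By~\eqref{eq:Lambda}, any fixed power of $\Lambda$ is $O((KH/\eps)^{\eta/2})$. Since $K\ge2$, the constants can be absorbed into $K^\kappa$.
\end{proof}

\begin{corollary}\label{cor:all}
Under Assumptions~\ref{as:iid} and~\ref{as:stable}, for every $n$ and $\eta\in(0,1]$, Problem~\ref{prob} can be solved with
\[
O\big(\min\{H^2n^{d-1}\Lambda^{2d},\ H^{14}\eps^{-2-\eta}\}\big)
\]
operations in expectation. The implied constant depends only on $K$ and $\eta$.
\end{corollary}
\begin{proof}
The first term comes from Theorem~\ref{thm:fourier}. If $n\ge K^\nu\Lambda^5$, the second comes from Theorem~\ref{thm:main} with $\rho$ increased to $1-1/K$. Otherwise, the first term is $O(H^2\Lambda^{7d})$, which is at most a constant times the second.
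\end{proof}

\section{A Lower Bound}\label{sec:lower}

The running time in Theorem~\ref{thm:main} is polynomial in $1/\eps$, whereas that in~\cite{AA} is polylogarithmic. The next theorem shows that this cannot be avoided by any bound that is independent of $n$.

\begin{theorem}\label{thm:lower}
Fix $d\ge2$, and let $T(s,s')=\frac12\ID(s=s')+\frac1{2d}$, $\gamma=1/2$, $q=1$ and $h(x,y)=x$. This model satisfies Assumptions~\ref{as:iid} and~\ref{as:stable} for every $m_1$, with $\rho=1/2$ and $K=4d$. Let $n$ be sufficiently large and $\eps\le2^{-12}$. Suppose that a possibly randomized algorithm accesses $c$ only through evaluations, and solves Problem~\ref{prob} for every $c$. Then, for some $c$, it makes
\[
\Omega\big(\min\{n^{d-1},\eps^{-2}\}\big)
\]
evaluations in expectation before its first action. The implied constant depends only on $d$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
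\end{proof}

\section{Generalization to Other Networks}\label{sec:gen}

\subsection{Heterogeneous nodes on an arbitrary graph}
Let the data be the whole configuration $\mathbf s\in\mathcal S^n$, so that there are $d^n$ possible observations. Suppose that, given $\mathbf s$, the nodes move independently with laws $T_i(\cdot\mid\mathbf s)$. Consider the Dobrushin condition
\begin{equation}\label{eq:dob}
\frac12\sum_{i=1}^n\|T_i(\cdot\mid\mathbf s)-T_i(\cdot\mid\tilde{\mathbf s})\|_1\le\rho\sum_{i=1}^n\ID(s^i\ne\tilde s^i)\qquad\text{for all }\mathbf s,\tilde{\mathbf s}.
\end{equation}

\begin{proposition}\label{prop:graph}
If~\eqref{eq:dob} holds with $\rho\in(0,1)$, then Problem~\ref{prob} can be solved with $d\,(nH/\eps)^\kappa$ operations in expectation, where $\kappa$ depends only on $\rho$.
\end{proposition}
\begin{proof}
Let the record be $(z,z')$, and let sampler (b) use a maximal coupling at each node. Let sampler (c) draw $x'$ in the same way and return $W=\ID(x'=z')$. Each call takes $O(nd)$ operations. The expected Hamming distance contracts by the factor $\rho$, so $\Delta_D\le n\rho^D$. Apply Theorem~\ref{thm:link} with $\eta=1$ and $D=\min\{k,\lceil\ln(8nk^2/\eps)/\ln(1/\rho)\rceil\}$.
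\end{proof}

\subsection{Networks without stability}
For empirical distributions, non-degenerate noise alone halves the exponent of $n$ in the number of unknowns.

\begin{proposition}\label{prop:sqrt}
Let Assumption~\ref{as:iid} hold with $T(s,s';p)\ge1/K$ for all $s,s',p$, and with an arbitrary dependence on $p$. Then Problem~\ref{prob} is solved by a Bellman equation with $O(k(n\log(nH/\eps))^{(d-1)/2})$ unknowns, where the constant depends only on $K$.
\end{proposition}
\begin{proof}
Note that $K\ge d$. The proof of Lemma~\ref{lem:decay} now applies to every $x$, with the most populated state as the common origin. Use~\eqref{eq:reduced} with $Q=2n+1$ and $B_t=E_t=\Mn$ for $t\ge2$. Then $|\chi_x(\xi/Q)|\le\exp(-\|\xi\|^2/(2K^5n))$, so the discarded terms sum to at most $e^{-\Lambda}$ for some $F=O(\sqrt{n(\Lambda+\log n)})$. The error analysis in Appendix~\ref{app:fourier} is unchanged.
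\end{proof}

\section{Application: A Poll with Many Candidates}

Consider $n$ voters and $d$ candidates. In each period, a voter keeps the current choice with probability $\alpha$, copies a uniformly chosen voter with probability $\beta$, and otherwise picks a candidate uniformly. With $\rho=\alpha+\beta\in(0,1)$,
\[
T(s,s';p)=\alpha\ID(s=s')+\beta p(s')+(1-\rho)/d.
\]
An agency pays for each poll, and pays a penalty whenever its estimate names the wrong leader. This cost is discontinuous. If the race starts from a tie, the mean-field trajectory stays at the tie and says nothing about the leader.

Since $\bar T(p)-\bar T(p')=\rho(p-p')$, Assumption~\ref{as:stable} holds with the infinity norm and $K=2d/(1-\rho)$. For fixed $\rho$ and $\eta$, and for $n\ge K^\nu\Lambda^5$, Theorem~\ref{thm:main} gives an $\eps$-optimal polling strategy in $d^{O(1)}H^{14}\eps^{-2-\eta}$ operations. The planning space of~\cite{AA} for the same problem contains $\binom{n+d-1}{d-1}$ states for each age.

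\section{Conclusions}\label{sec:conc}

For stable networks with independent, non-degenerate noises, the trade-off between collecting and estimating data was solved to any accuracy with a number of operations independent of the number of nodes. For large networks and a fixed contraction rate, this number is polynomial in the horizon and in the model constant $K$, and its dependence on the accuracy is nearly optimal.

The results have limits. The strategies are computed for the given initial data, whereas the table in~\cite{AA} serves all initial data at once. The work needed to evaluate the estimator is not reduced. The exponents of $K$ and $H$ are large, and no claim is made about practical running times. Theorems~\ref{thm:fourier} and~\ref{thm:main} do not cover common noise or unstable mean-field trajectories, and these cases are natural subjects for further study.

\appendices

\section{Proof of Theorem~\ref{thm:fourier}}\label{app:fourier}

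Constants in this appendix may depend on $K$, and hence on $d$. If $n<K^6\Lambda$, equation~\eqref{eq:bellman} has $O(kn^{d-1})$ unknowns $V_t(x)$. The matrix $P$ is found in $O(n^{2d-1})$ operations by adding one node at a time. Its powers and the recursion take $O(k^2n^{3d-3})$ operations. Since $n=O(\Lambda)$, both bounds hold, and Lemma~\ref{lem:perf} applies with $r_t=0$. Assume from now on that $n\ge K^6\Lambda$, so that $E_t\subseteq B_t\subseteq\mathcal N_t$ for $t\ge2$.

\textbf{Part 1: Transition probabilities.}
For $x\in B_t$ and $m\in B_{t+1}$, let
\[
P^w_t(x,m)=\mathbb P(nm_{t+1}\equiv nm \bmod Q\mid m_t=x).
\]
Distinct points of $B_{t+1}$ have distinct counts modulo $Q$. Hence, $P^w_t$ is substochastic, and $P^w_t(x,m)\ge P(x,m)$. We have $\mathsf X_1\mathsf F_2=P^w_1$. For $t\ge2$, discrete Fourier inversion shows that $\mathsf X_t\mathsf F_{t+1}$ equals $P^w_t$ with the frequencies $F<\|\xi\|\le(Q-1)/2$ removed.

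Since $Q\le5K^2\sqrt{n\Lambda}$, Lemma~\ref{lem:decay} gives $|\chi_x(\xi/Q)|\le\exp(-\|\xi\|^2/(4K^9\Lambda))$. Since $|B_{t+1}|\le Q^{d-1}$, each row of $\mathsf X_t\mathsf F_{t+1}-P^w_t$ has $\ell_1$ norm at most
\[
\sum_{F<\|\xi\|\le(Q-1)/2}|\chi_x(\xi/Q)|
\le e^{-F^2/(8K^9\Lambda)}\sum_{\xi\in\mathbb Z^{d-1}}e^{-\|\xi\|^2/(8K^9\Lambda)}
=O(\Lambda^{(d-1)/2})\,e^{-F^2/(8K^9\Lambda)}.
\]
Take $F$ to be the smaller of $(Q-1)/2$ and a sufficiently large multiple of $\lceil\Lambda\rceil$. The row error is then at most $e^{-\Lambda}$. Consequently, each row of $\mathsf A_{t,u}\mathsf F_u-P^w_t\cdots P^w_{u-1}$ has $\ell_1$ norm at most $(1+e^{-\Lambda})^k-1\le2ke^{-\Lambda}$.

Let $x\in E_t$. Both $P^w_t\cdots P^w_{u-1}(x,\cdot)$ and $P^{u-t}(x,\cdot)$ have mass at most one. Both dominate the contribution of the true paths that stay in $E_{t+1},\dots,E_u$, which has mass at least $1-2dke^{-2\Lambda}$ by Lemma~\ref{lem:tube}. Extending rows by zero, we obtain
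\begin{equation}\label{eq:rows}
\|\mathsf A_{t,u}\mathsf F_u(x,\cdot)-P^{u-t}(x,\cdot)\|_1\le2ke^{-\Lambda}+4dke^{-2\Lambda}\le\zeta:=3ke^{-\Lambda},
\qquad P^{u-t}(x,E_u)\ge1-\zeta.
\end{equation}

\textbf{Part 2: Performance.}
Let $\delta_t$ be the maximum over $x\in E_t$ of
\[
\|\tilde C_t(x)-C_t(x)\|_1+\max_{u>t}|\tilde U_t(x)[u]-U_t(x)[u]|.
\]
By~\eqref{eq:lip}, $|\tilde V_t-V_t|\le\delta_t$ on $E_t$. Extend $\tilde V_t$ by zero outside $B_t$; both functions take values in $[0,1]$. By~\eqref{eq:rows}, the error in $\tilde C_t(x)$ is at most $2\zeta$, and the error in $\tilde U_t(x)[u]$ is at most $2\zeta+\delta_u$. Backward induction gives $\delta_t\le4k\zeta$. Hence, $\E r_t(m_t)\le8k\zeta+\zeta$, and Lemma~\ref{lem:perf} yields
\[
J(g)-J^*\le\eps/4+27k^3e^{-\Lambda}\le\eps.
\]

\textbf{Part 3: Complexity.}
Each $\theta_t$ has at most $r=(2F+1)^{d-1}=O(\Lambda^{d-1})$ entries, and $r\le Q^{d-1}$. For each pair $t<u$, the matrices $\mathsf A_{t,u}$ and $\mathsf A_{t,u}\mathsf F_u$, and the corresponding entries of $\tilde C_t$ and $\tilde U_t$, take $O(rQ^{2d-2})$ operations. The same bound covers the evaluation of~\eqref{eq:chi} and the computation of $\mathsf F_2$ by Fourier inversion. The total is $O(k^2rQ^{2d-2})=O(k^2n^{d-1}\Lambda^{2d-2})$.

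\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

\textbf{Part 1: Mean-square error.}
The schedule that never collects shows that $U^\circ_u(\pi)[u]\le1$. Costs are non-negative, so backward induction in~\eqref{eq:ideal} shows that every entry of $U^\circ_u(\pi)$ is at least $-\E[\|\Xi\|\mid\pi_u=\pi]$. It follows that
\[
\|U^\circ_u(\pi)\|\le\max\{1,\E[\|\Xi\|\mid\pi_u=\pi]\}\le b_u(\pi),
\]
which is~\eqref{eq:rmse} for $l=0$.

Let $l\ge1$, write $b=b_u(\pi)$, and assume~\eqref{eq:rmse} at all later times and all levels. We measure errors in the $L^2$ norm. In item 1 of the estimator, a sample of entry $[v,a]$ of $C_u(x)$ has standard deviation at most $(1-\gamma)\gamma^{v-1}/2$. Hence, $\|\hat C-C_u(x)\|_1$ has $L^2$ norm at most $(16k4^l)^{-1/2}$. The Euclidean error of the entries $v\ge\tau$ has $L^2$ norm at most $\sqrt k\,b\,(16k4^l)^{-1/2}$. Together, these two errors are at most $2^{-l-1}b$.

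In item 2, note that $\E[b_v(\pi_v)^2\mid\pi_u=\pi]=b^2$. The means of the $\lambda$ averages telescope, so the bias of entry $v$ is at most $2^{-\lambda}b$. The difference at level $i$ has second moment at most $9\cdot4^{-i}b^2$. The variance is therefore at most
\[
\sum_{i=1}^\lambda\frac{9\cdot4^{-i}b^2}{N_i}\le\frac{4^{-\lambda}b^2}{2}\sum_{j\ge1}j^{-2}\le4^{-\lambda}b^2.
\]
Thus, the error of entry $u+y$ is at most $\sqrt2\,2^{-\lambda}b\le2^{-l-y-1}b$. These errors sum to at most $2^{-l-1}b$. By~\eqref{eq:lip}, the infinity norm of the whole error vector, including entry $u$, is at most the sum of the errors in items 1 and 2. Minkowski's inequality gives~\eqref{eq:rmse}.

\textbf{Part 2: Number of steps.}
Let $S_{j,l}$ be the number of steps when $\tau-u=j$. For an absolute constant $c_0$, we have $S_{j,0}\le c_0k$ and
\[
S_{j,l}\le c_0k^24^l+\sum_{y=1}^{j-1}\sum_{i=1}^{\lambda}N_i\,(S_{j-y,i}+S_{j-y,i-1}+c_0k).
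\]
Let $c_1=18\sum_{r\ge0}(r+1)^22^{-\beta r}$ and $A=c_0+3072c_1$. Then
\[
\sum_iN_i2^{(2+\beta)i}\le c_12^{(2+\beta)\lambda}\le c_18^{y+2}2^{(2+\beta)l}.
\]
By induction on $j$, the term in parentheses is at most $3k^2A^{j-y}2^{(2+\beta)i}$. Since $A\ge16$,
\[
S_{j,l}\le k^22^{(2+\beta)l}\Big(c_0+192c_1\sum_{y\ge1}8^yA^{j-y}\Big)\le k^2A^j2^{(2+\beta)l}.
\]

\textbf{Part 3: Comparison with the true values.}
Let $\tau\le k$. For $\pi_{\tau-1}=(x,z)$, put $w(m)=\E[W\ID(z'=m)\mid\pi_{\tau-1}]\le P(x,m)$. Then $\E[\Xi\mid\pi_{\tau-1}]=\sum_mw(m)\bar Z(m)$. Since $\|U_\tau\|\le1$, the distance of this vector from $\sum_mP(x,m)U_\tau(m)$ is at most
\[
\Gamma:=\sum_mP(x,m)\|\bar Z(m)-U_\tau(m)\|+1-\E[W\mid\pi_{\tau-1}].
\]
We claim that $\|U^\circ_u(\pi_u)-U_u(x_u)\|\le\E[\Gamma\mid\pi_u]$. By Definition~\ref{def:link}(b), the $x$-component of the pair chain moves according to $P$, even conditionally on the past of both components. The claim therefore follows from the tower property for the entries $v\ge\tau$. For $u<v<\tau$, it follows from the tower property and backward induction, and for $v=u$ it follows from~\eqref{eq:lip}. Taking expectations at $u=t$ gives~\eqref{eq:compare}. If $\tau=k+1$, the same induction applies with $\Gamma=0$.

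\section{Proof of Theorem~\ref{thm:link}}\label{app:link}

\textbf{Part 1: The pools.}
Let $\bar Z_t(x)$ be the mean of $Z_t(x)$ given all the pools. In this part, $m_t$ is independent of the pools, and expectations include the randomness of the pools. Put
\[
\delta_t=\E\|\bar Z_t(m_t)-U_t(m_t)\|,\qquad \zeta=\sqrt{153kL/M}\le\eps/(16k^2),
\]
with $\delta_t=0$ for $t>k$. We show by backward induction that
\begin{equation}\label{eq:induct}
\E\|Z_t(m_t)\|^2\le4,\qquad \delta_t\le\zeta+5\cdot2^{-L}+\Delta_D+\delta_{t+D}.
\end{equation}

Let $\mathcal G$ be generated by the pools for the times after $t$. Given $\mathcal G$, the leaf sampler is fixed, Lemma~\ref{lem:tree} applies, and the templates for time $t$ are i.i.d. Drawing the records and leaf vectors first does not change the law of a tree estimator, because they do not depend on the other variables. The endpoint of a $z$-path is a copy of $m_{t+D}$ that is independent of $\mathcal G$. By the induction hypothesis and $W\le2$,
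\[
\E\,b_t(m_t,z_t)^2\le1+4\cdot4=17.
\]
This bound is trivial when $t+D>k$.

Let $Y$ be a replay at $m_t$ of one template. Clipping is non-expansive, so~\eqref{eq:rmse} and~\eqref{eq:replay} give
\[
\E\|Y\|_2^2\le k\sum_{l=1}^L4^{-l}\cdot16^l\cdot9\cdot4^{-l}\cdot17=153kL.
\]
The levels telescope in the mean. Hence,
\[
\bar Y:=\E[Y\mid\mathcal G,m_t]=\E[\operatorname{clip}\hat U_{t,L}(m_t,z_t)\mid\mathcal G,m_t],\qquad\|\bar Y\|\le1.
\]
Given $\mathcal G$ and $m_t$, the vector $\bar Z_t(m_t)$ is an average of $M$ i.i.d.\ conditional means of $Y$. Given all the pools and $m_t$, the vector $Z_t(m_t)$ is an average of $R$ i.i.d.\ replays with mean $\bar Z_t(m_t)$. Therefore,
\begin{equation}\label{eq:var}
\E\|\bar Z_t(m_t)-\bar Y\|_2^2\le\frac{153kL}{M}=\zeta^2,\qquad
\E\|Z_t(m_t)-\bar Z_t(m_t)\|_2^2\le\frac{153kL}{R}=\frac12.
\end{equation}
The $L^2$ norm of $\|Z_t(m_t)\|$ is thus at most $1+\zeta+2^{-1/2}\le2$. This proves the first part of~\eqref{eq:induct}.

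Clipping does not change $U_t$. By Jensen's inequality,~\eqref{eq:rmse} and~\eqref{eq:compare},
\[
\E\|\bar Y-U_t(m_t)\|\le\sqrt{17}\,2^{-L}+\Delta_D+\delta_{t+D}.
\]
Together with~\eqref{eq:var}, this proves the second part. In particular, $\delta_t\le k(\zeta+5\cdot2^{-L}+\Delta_D)$.

\textbf{Part 2: Performance.}
For the analysis, attach independent random numbers to each pair $(t,x)$ for use in line 2 of Algorithm~\ref{alg}. Given these numbers and the pools, Lemma~\ref{lem:perf} applies. As in~\eqref{eq:var}, $\E\|\tilde U-\bar Z_t(m_t)\|\le\zeta$. Also, $\E\|\tilde C-C_t(m_t)\|_1\le M^{-1/2}\le\zeta$. Averaging over the internal randomness and using $k\ge2$, we obtain
\[
J(g)-J^*\le\frac\eps4+2\sum_{t=1}^k(2\zeta+\delta_t)\le\frac\eps4+4k^2\zeta+10k^22^{-L}+2k^2\Delta_D\le\eps.
\]

\textbf{Part 3: Complexity.}
Apply Lemma~\ref{lem:tree} with $\beta=\eta/4$. Drawing a template, with a leaf call counted as one step, and replaying a template each take at most
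\[
S=O\Big(k+\sum_{l=1}^L4^{-l}k^2A^D2^{(2+\beta)l}\Big)=O(Lk^2A^D2^{\beta L})
\]
steps in expectation. A leaf call consists of $R$ replays from a later pool. The step bounds depend only on the levels, which are independent across pools. Hence, all the pools take $O(kM\cdot S\cdot RS)$ steps in expectation. Lines 2 and 3 run at most $k$ times and take $O(kMS)$ steps in expectation. The total is
\[
O\big(A^{2D}k^{11}L^4(k^2/\eps)^{\eta/2}\eps^{-2}\big).
\]
Since $L^4$ is at most $(k^2/\eps)^{\eta/2}$ times a constant depending on $\eta$, the stated bound follows.

\section{Proof of Lemma~\ref{lem:defect}}\label{app:defect}

We may assume that $D<k$, so that $D\ge2$ and $\rho^{D-1}\le K^{-\nu}/\Lambda$. The hypothesis on $n$ gives $\sigma^{1/2}\le K^{-\nu/4}/\Lambda$. We write $O^*(a)$ for a quantity whose absolute value is at most $K^{c'}a$, where $c'$ is an absolute constant that does not depend on $\nu$. Fix $t\le k-D$.

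\textbf{Part 1: The two copies approach each other.}
Each component of the pair chain has the law of the data. By Lemma~\ref{lem:tube}, both lie in $E_u$ for all $u\in\{t,\dots,t+D-1\}$, except with probability at most $4dke^{-2\Lambda}$.

Condition on $x_u,z_u\in E_u$, where $u\ge2$. Then $|x_u-z_u|_u\le2K^2\sigma$. The random assignment in sampler (b) makes the destinations of the $z$-nodes independent, so the $n$ matched pairs move independently. At most $nd\|x_u-z_u\|$ pairs start in different states. By Assumption~\ref{as:stable}(ii), each of the other pairs separates with probability at most $dK\|x_u-z_u\|$. Hence, each coordinate of
\[
n\big(x_{u+1}-z_{u+1}-\bar T(x_u)+\bar T(z_u)\big)
\]
is a sum of independent centered variables, bounded by $2$, with total variance $v=O^*(n\sigma)$. By Bernstein's inequality, such a sum exceeds $\sqrt{2v\Lambda}+2\Lambda$ in absolute value with probability at most $2e^{-\Lambda}$. Recall that $\Lambda=n\sigma^2$. With conditional probability at least $1-2de^{-\Lambda}$, Assumption~\ref{as:stable}(iii) therefore gives
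\[
|x_{u+1}-z_{u+1}|_{u+1}\le\rho\,|x_u-z_u|_u+O^*(\sigma^{3/2}).
\]
For $u=1$ this is trivial, since $x_1=z_1$ implies $x_2=z_2$.

Let $(x,z)$ be the pair at time $t+D-1$, and put $r=\|x-z\|$. We iterate the last inequality and use $1/(1-\rho)\le K$. Except with probability at most $6dke^{-\Lambda}$, we have $x,z\in\mathcal N_{t+D-1}$ and
\begin{equation}\label{eq:close}
r=O^*(\rho^{D-1}\sigma+\sigma^{3/2})=O^*(K^{-\nu/4}\sigma/\Lambda).
\end{equation}
Thus, $nr\sigma=O^*(K^{-\nu/4})$, and $r\le\sigma$ if $\nu$ is large enough.

\textbf{Part 2: The weight is rarely truncated.}
Fix such a pair, and write $T^x_{ss'}=T(s,s';x)$ and $T^z_{ss'}=T(s,s';z)$. After a shift of the summation variable, $\E[W\mid x,z]=\sum_N\min\{\Pi_x(N),2\Pi_z(N-G)\}$. Hence,
\begin{equation}\label{eq:loss}
1-\E[W\mid x,z]\le\Pi_x\{N:\Pi_x(N)>2\Pi_z(N-G)\}.
\end{equation}
Under $\Pi_x$, the table $N$ is supported on $\mathcal E$. By Hoeffding's inequality, it satisfies $|N_{ss'}-nx(s)T^x_{ss'}|\le n\sigma$ for all $s,s'$, except with probability at most $2d^2e^{-2\Lambda}$. Consider such a table.

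On $\mathcal E$, we have $nx(s)T^z_{ss'}\ge n/K^2$, $T^x_{ss'}-T^z_{ss'}=O^*(r)$ and $G_{ss'}=O^*(nr)$. Every integer between $N_{ss'}$ and $N_{ss'}-G_{ss'}$ is therefore of the form $nx(s)T^z_{ss'}(1+O^*(\sigma))$. Likewise, every integer between $nx(s)$ and $nz(s)$ is of the form $nx(s)(1+O^*(\sigma))$. For large $\nu$, these relative errors are below $1/2$, and in particular $\Pi_z(N-G)>0$. Now,
\[
\ln\frac{\Pi_x(N)}{\Pi_z(N-G)}
=\sum_s\ln\frac{(nx(s))!}{(nz(s))!}
-\sum_{\mathcal E}\ln\frac{N_{ss'}!}{(N_{ss'}-G_{ss'})!}
+\sum_{\mathcal E}G_{ss'}\ln T^z_{ss'}
+\sum_{\mathcal E}N_{ss'}\ln\frac{T^x_{ss'}}{T^z_{ss'}}.
\]
Up to errors $O^*(nr\sigma)$, the first sum equals $\sum_sn(x(s)-z(s))\ln(nx(s))$, and the second equals $\sum_{\mathcal E}G_{ss'}\ln(nx(s)T^z_{ss'})$. The row sums of $G$ are $n(x-z)$, so the first three terms add up to $O^*(nr\sigma)$. Since $\ln a\le a-1$, the fourth is at most
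\[
\sum_{\mathcal E}\big(nx(s)T^z_{ss'}+O^*(n\sigma)\big)\frac{T^x_{ss'}-T^z_{ss'}}{T^z_{ss'}}=O^*(nr\sigma),
\]
because each row of $T^x-T^z$ sums to zero. By~\eqref{eq:close}, the logarithm is at most $\ln2$ once $\nu$ is a sufficiently large absolute constant. The right-hand side of~\eqref{eq:loss} is thus at most $2d^2e^{-2\Lambda}$.

Combining the two parts, $\Delta_D\le6dke^{-\Lambda}+2d^2e^{-2\Lambda}\le8K^2ke^{-\Lambda}=\eps/(8k^2)$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Assumption~\ref{as:stable} holds with the infinity norm, because $\bar T(p)-\bar T(p')=(p-p')/2$ and $\mu_t(s)\ge1/(2d)$ for $t\ge2$.

In one transition, each node is resampled uniformly with probability $1/2$. At least $n/4$ nodes are resampled, except with probability at most $e^{-n/8}$. Conditioning on the set of resampled nodes and applying Stirling's formula to the multinomial law gives
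\[
p_*:=\max_{x,m}P(x,m)=O(n^{-(d-1)/2}).
\]
It follows that $P^y(x,m)\le p_*$ for all $y\ge1$. Let $n$ be large enough that $p_*\le1/32$.

\textbf{Part 1: A family of costs.}
Let $I=\{(m,x):x\ne m_1,\ m\ne x\}$. For $\phi:I\to\{0,1\}$, put $c(m,x,0)=\phi(m,x)/4$ on $I$, and $c(m,x,0)=1/8$ elsewhere. Put $c(m,x,1)=1$, except that $c(m_1,m_1,1)=1/8$.

Never collecting costs at most $1/4$ from any time on. If the last credible data and their age differ from $(m_1,0)$, collecting has an immediate expected cost of at least $(1-p_*)/2>1/4$. In all these states, it is therefore optimal never to collect.

Let $J_a$ be the optimal cost given $a_1=a$. Then $J_0=1/8$, and conditioning on $m_2$ gives
\[
J_1-J_0=\Sigma+\tfrac12P(m_1,m_1)\min\{0,J_1-J_0\},
\]
where
\[
\Sigma=\frac1{16}\sum_{(m,x)\in I}w(m,x)\big(\phi(m,x)-\tfrac12\big),\qquad
w(m,x)=P(m_1,x)\sum_{y\ge1}2^{-y}P^y(x,m).
\]
Hence, $J_1-J_0$ has the sign of $\Sigma$, and $|J_1-J_0|\ge|\Sigma|$. Moreover, $w\le p_*^2$ and $1/2\le(1-p_*)^2\le\sum_Iw\le1$.

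\textbf{Part 2: Reduction to a hypothesis test.}
Let $\delta=\max\{8p_*,1024\eps\}\le1/4$. Under the two hypotheses $\pm$, let the values of $\phi$ be i.i.d.\ Bernoulli variables with mean $1/2\pm\delta$. Then $\pm\E\Sigma\ge\delta/32$, and the variance of $\Sigma$ is at most $p_*^2/1024$. By Chebyshev's inequality, $\pm\Sigma\ge\delta/64$ with probability at least $15/16$.

For such a cost, an $\eps$-optimal strategy takes the wrong first action with probability at most $64\eps/\delta\le1/16$. The first action thus identifies the hypothesis with error probability at most $1/8$. By Pinsker's inequality, the Kullback--Leibler divergence between its two laws is at least $2(3/4)^2>1$.

On the other hand, each evaluation of $c$ reveals at most one value of $\phi$. By the chain rule, it adds at most $4\delta^2/(1/4-\delta^2)\le22\delta^2$ to the divergence. The expected number of evaluations before the first action, averaged over $\phi$ under the first hypothesis, is therefore at least
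\[
\frac1{22\delta^2}=\Omega\big(\min\{n^{d-1},\eps^{-2}\}\big).
\]
Some $\phi$ attains at least this average, which completes the proof.

\end{document}
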